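\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{enumitem}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Z{\mathbb{Z}}
\def\eps{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}

\newenvironment{enum}
{\begin{enumerate}[label={\rm(\roman*)},topsep=1pt,parsep=0pt,itemsep=1pt]}{\end{enumerate}}

\begin{document}

\title{\bf Regions of convergence of the Douglas-Rachford iteration for two transversal manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
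We give a region of convergence, explicit up to an absolute constant, for the Douglas-Rachford iteration on any two transversal submanifolds of a Euclidean space. When the manifolds are smooth at unit scale, its radius has order $\min\{\theta_1,(\theta_1\theta_2^3)^{1/2}\}$, where $\theta_1\le\theta_2$ are the two smallest angles between them. This equals $\theta_1$ if one set is a hypersurface, and $\theta_1^2$ if the two angles are small and equal. Both of these orders are optimal in the worst case. For sufficiently flattened graphs of square systems, the worst-case exponent at a regular zero is determined by the lowest resonance among the singular values of the Jacobian. For sufficiently flattened $C^2$ graphs in the plane, convergence to a root holds on any given compact part of the strip between the neighbouring critical points.
\end{abstract}

\section{Introduction}

The Douglas-Rachford algorithm searches for a common point of two closed subsets $A$ and $B$ of a Euclidean space $X$. Its classical theory~\cite{LM79} requires both sets to be convex, yet it often succeeds when they are not, see e.g.~\cite{ERT07}. Writing $P_A$ for the nearest point projection onto $A$ and $R_A:=2P_A-I$ for the associated reflection, the iteration is
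\begin{equation}\label{DR}
z_{n+1}\in Tz_n,\qquad T:=\tfrac12(I+R_BR_A).
\end{equation}

The model non-convex problem consists of a sphere and a line. Borwein and Sims~\cite{BS11} proved local convergence for it, without an estimate of the neighbourhood. Arag\'on Artacho and Borwein~\cite{AB13} obtained an explicit region for a circle and one particular line. They observed that single steps can move away from the solution, and showed that this loss is recovered over a complete turn around it. Benoist then found the whole basin by means of a Lyapunov function. In the plane his result is the following.

\begin{theorem}[\cite{B15}]\label{th:benoist}
Let $A$ be the unit circle and $B:=\R\times\{\cos\theta\}$, with $0<\theta<\pi/2$. Every sequence~\eqref{DR} whose starting point has positive first coordinate converges to $(\sin\theta,\cos\theta)$.
\end{theorem}

The sets meet at the angle $\theta$, and the basin contains the open disc of radius $\sin\theta$ about the solution. Dao and Tam~\cite{DT19} extended Benoist's method to graphs of functions for which a certain associated potential is convex. For ellipses, attracting cycles are observed~\cite{BLSSS18}.

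For general sets the theory is local. Linear convergence near a transversal intersection of superregular sets is due to Hesse and Luke~\cite{HL13} when one set is affine, and to Phan~\cite{P16} in general; see also~\cite{LTT18}, and~\cite[Remark~4.4]{P16} for a formula for the neighbourhood. These proofs require a contraction at every step. At distance $\delta$ from the solution, unit curvature causes a relative error of order $\delta$, while the linearized iteration gains only $1-\cos\theta$ per step~\cite{BBNPW14}. Such arguments therefore stop at a radius of order $\theta^2$, far short of Theorem~\ref{th:benoist} when $\theta$ is small.

Our purpose is to decide which of the two orders is correct for general manifolds, and hence to what extent the circle and the line are typical. The answer depends on how many angles are small.
\begin{enum}
\item For two transversal manifolds that are smooth at unit scale (Definition~\ref{def:smooth}), with smallest angles $\theta_1\le\theta_2$, the iteration converges on a ball of radius $c\min\{\theta_1,(\theta_1\theta_2^3)^{1/2}\}$ (Theorem~\ref{th:main}). If either set is a hypersurface, this is $c\theta_1$. As in the Newton-Kantorovich theorem, a small gap between the sets suffices, and no solution has to be known beforehand.
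\item In the worst case the order is optimal both for hypersurfaces and when $\theta_1=\theta_2$, even if null sets of starting points are ignored (Section~\ref{sec:sharp}). A product of just two circles and a suitable plane already have a non-convergent orbit within $O(\theta_1^2)$ of a solution (Corollary~\ref{cor:torus}).
\item For the graph of $hF$, where $F\colon\R^m\to\R^m$ is smooth with a regular zero and $h\to0$, we find the worst-case exponent of the radius for every resonant list of singular values (Theorem~\ref{th:res}).
\item For $m=1$ and $h\to0$, the basin of a simple root exhausts the strip between the neighbouring critical points, with no convexity assumption (Theorem~\ref{th:strip}).
\end{enum}
The constant $c$ in (i) is absolute, and in particular independent of the dimension, but we do not compute it. We do not claim that the radius is optimal for all intermediate values of $\theta_2$.

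The idea of measuring progress over a whole turn comes from~\cite{AB13}, and the Lyapunov function of Section~\ref{sec:plane} is that of~\cite{B15,DT19}. Comparing an orbit with its mirror image, normal forms and averaging are classical tools for reversible and oscillatory systems, where instability through resonance is well known, see~\cite{S86,SVM07}. They apply here because reflection in a manifold is locally an involution.

\section{Convergence}\label{sec:conv}

We first fix the scale.

\begin{definition}\label{def:smooth}
A closed set $A\subset X$ is \emph{$1$-smooth} at $a\in A$ if $\{x\in A\colon|x-a|<1\}$ is a $C^1$ submanifold, and the orthogonal projections $\Pi_x$ onto its tangent spaces satisfy
$$\|\Pi_x-\Pi_y\|\le|x-y|\quad\text{and}\quad|(I-\Pi_x)(y-x)|\le|x-y|^2$$
for all of its points $x,y$.
\end{definition}

Affine subspaces, unit spheres and graphs of maps with $1$-Lipschitz derivative are $1$-smooth everywhere. Any closed $C^2$ submanifold becomes $1$-smooth at a given point after a dilation.

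Let $U,V$ be subspaces with $U+V=X$. Then $X$ is the orthogonal sum of $M:=U\cap V$, of $U\cap V^\perp$, of $U^\perp\cap V$, and of planes, each of which meets $U$ and $V$ in two lines forming an angle in $(0,\pi/2)$, see~\cite{H69}. We list these angles as $\theta_1\le\theta_2\le\cdots$, with multiplicity, and continue the list with $\pi/2$. If $U$ or $V$ is a hyperplane there is at most one such plane, so $\theta_2=\pi/2$.

We can now state the main theorem.

\begin{theorem}\label{th:main}
There are absolute constants $c,C>0$ with the following property. Let $A$ and $B$ be $1$-smooth at $a$ and $b$, with tangent spaces $U$ and $V$ there. Suppose that $U+V=X$, and put
$$\rho:=\min\Big\{\theta_1,\sqrt{\theta_1\theta_2^3}\Big\}.$$
If $|a-b|\le c\,\theta_1\rho$ and $|z_0-a|\le c\rho$, then the sequence~\eqref{DR} is uniquely defined and converges to a point $\bar z\in A\cap B$, with
$$|z_n-\bar z|\le C\rho\,e^{-c\theta_1^2n}.$$
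\end{theorem}

The difficult case is that of one angle much smaller than the rest. The iterates then turn slowly in the corresponding plane, and from time to time pass very close to $A$. Over one turn, curvature can displace them by much more than the linearized iteration contracts. However, the orbit after a passage through $A$ is almost the reflection in $A$ of the orbit before it, and we will see that the two displacements cancel. We start with the two properties of reflections that this requires.

\begin{lemma}\label{lem:refl}
Let $A$ be $1$-smooth at $a$, let $0<\eta\le1/30$, and let $|z-a|\le\eta$. Then $P_Az$ is the only $x\in A$ with $|x-z|\le\eta$ and $\Pi_x(z-x)=0$, and $R_AR_Az=z$. Moreover, $R_A-(2\Pi_a-I)$ is $24\eta$-Lipschitz on the ball $|z-a|\le\eta$.
\end{lemma}

\begin{proof}
For the moment allow $\eta\le1/10$. Call $(z,x)$ an $\eta$-pair if $x\in A$, $|z-a|\le\eta$, $|x-z|\le\eta$ and $\Pi_x(z-x)=0$. Every nearest point to $z$ gives an $\eta$-pair. For two such pairs we have $|x-x'|\le4\eta$ and
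$$(x-x')-\Pi_x(z-z')=(I-\Pi_x)(x-x')+(\Pi_x-\Pi_{x'})(z'-x').$$
The right side has norm at most $5\eta|x-x'|$. Hence $|x-x'|\le2|z-z'|$, which gives uniqueness. Since $\|\Pi_x-\Pi_a\|\le2\eta$, we also get $|(x-x')-\Pi_a(z-z')|\le12\eta|z-z'|$, which is the Lipschitz bound. Finally, if $\eta\le1/30$, then $(2x-z,x)$ is a $3\eta$-pair. Thus $P_A(2x-z)=x$, that is, $R_AR_Az=z$.
\end{proof}

For the rest of the proof write $\theta:=\theta_1$ and $\varphi:=\theta_2$. We use a small absolute constant $\gamma$ and a large absolute constant $\Lambda$, and set
$$\eps:=\gamma\rho,\qquad r:=\eps/48,\qquad\delta:=r/\Lambda.$$
Thus
\begin{equation}\label{small}
\eps\le\gamma\theta,\qquad\eps^2\le\gamma^2\theta\varphi^3,\qquad\eps\le\gamma\varphi^2.
\end{equation}
Until the last paragraph of the proof, the letters $c,C$ and the constants in $O(\cdot)$ denote positive absolute constants \emph{that do not depend on $\gamma$ or $\Lambda$}.

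Assume that $|a-b|\le\theta\delta/4$ and $|z_0-a|\le\delta/4$. By the decomposition of $X$, the affine spaces $a+U$ and $b+V$ have a common point within $|a-b|/\sin\theta$ of $a$. We take it as the origin, so that $|a|,|b|,|z_0|\le\delta$. Put
$$R:=R_A,\qquad R':=R_B,\qquad L:=2P_U-I,\qquad L':=2P_V-I.$$
By Lemma~\ref{lem:refl} with $\eta=2r$, on the ball $|z|\le r$ the maps $R-L$ and $R'-L'$ are $\eps$-Lipschitz, and $RR=R'R'=I$. These two differences vanish at $a$ and $b$ respectively, so $|R0|,|R'0|\le\eps\delta$. We call $z$ \emph{admissible} if $|z|\le r/2$. The images of an admissible point under up to four reflections stay in the ball $|z|\le r$.

The linearized operator is $T_0:=\frac12(I+L'L)$, and we let $G:=T_0-I$. One checks directly that
\begin{equation}\label{lin}
|T_0x|^2+|Gx|^2=|x|^2,\qquad L'G=-GL=L-L'T_0.
\end{equation}
All summands of $X$ are invariant under $L$ and $L'$. On $M$ we have $G=0$. On a plane with angle $t$, the map $T_0$ is $\cos t$ times a rotation through $t$, and $G$ is $\sin t$ times a rotation. On the two remaining summands $T_0=0$. In particular $|Gx|\ge|x|\sin\theta$ on $M^\perp$.

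Denote the step by $v(z):=Tz-z$, and let $v_n:=v(z_n)$. For $|z|,|z'|\le3r/4$ we have
\begin{equation}\label{lip}
v(z)-v(z')=G(z-z')+O(\eps|z-z'|).
\end{equation}
Consequently, whenever $z_n$ is admissible,
\begin{equation}\label{step}
v_{n+1}=T_0v_n+O(\eps|v_n|).
\end{equation}

The next lemma is where the involution property enters. What matters is that the error in (i) does not involve $|z|$.

\begin{lemma}\label{lem:mirror}
Let $z,z'$ be admissible, and let $d:=z-Rz$. Then:
\begin{enum}
\item $v(z)+L'v(z')=G(z-Rz')+O\big(\eps|z-Rz'|+\eps|v(z')|\big)$;
\item $|P_Ud|\le\eps|d|$, \ $|d|\le C|v(z)|/\theta$ \ and \ $|P_Mv(z)|\le C\eps|v(z)|/\theta$;
\item $|z-z'|\le C|P_M(z-z')|+C\big(|v(z)|+|v(z')|\big)/\theta$.
\end{enum}
\end{lemma}

\begin{proof}
\emph{To prove (i)}, use $RR=R'R'=I$ to write
$$2v(Rz')=R'z'-Rz'=R'z'-R'(R'Rz')=-2L'v(z')+O(\eps|v(z')|),$$
and apply~\eqref{lip} to $z$ and $Rz'$.

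\emph{To prove (ii)}, note that $-d=Rz-R(Rz)$ differs from $Ld$ by at most $\eps|d|$. As $I+L=2P_U$, the first bound follows. Taking $z'=z$ in (i) gives
\begin{equation}\label{diag}
(I+L')v(z)=Gd+O(\eps|d|+\eps|v(z)|).
\end{equation}
Since $M\subset U$, we have $|Gd|\ge(1-\eps)|d|\sin\theta$, and $\eps\le\gamma\theta$ yields the second bound. The third is the $M$-component of~\eqref{diag}.

\emph{To prove (iii)}, observe that by~\eqref{lip} the $M^\perp$-component of $z-z'$ has norm at most $C(|v(z)|+|v(z')|)/\theta+C\gamma|z-z'|$.
\end{proof}

We say that $\theta$ is \emph{isolated} if $\theta<1/10$ and $\varphi>2\theta$. When it is not, a one-step estimate is enough.

\begin{lemma}\label{lem:easy}
If $\theta$ is not isolated, then $\eps\le10\gamma\theta^2$, and $|v_{n+1}|\le(1-\theta^2/8)|v_n|$ whenever $z_n$ is admissible.
\end{lemma}

\begin{proof}
The first claim follows from~\eqref{small}. Lemma~\ref{lem:mirror}(ii) gives $|P_Mv_n|\le|v_n|/2$, so $|T_0v_n|^2\le(1-\frac34\sin^2\theta)|v_n|^2$ by~\eqref{lin}. Hence $|T_0v_n|\le(1-\theta^2/7)|v_n|$, and we conclude by~\eqref{step}.
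\end{proof}

When $\theta$ is isolated, write $X=M\oplus S\oplus W$, where $S$ is the plane with angle $\theta$. On $W$ we have $|T_0x|\le|x|\cos\varphi$ and $|Gx|\ge|x|\sin\varphi$. Put
$$\sigma_n:=P_Sv_n,\qquad s_n:=|\sigma_n|,\qquad w_n:=|P_Wv_n|.$$
For admissible $z_n$, Lemma~\ref{lem:mirror}(ii) gives $|v_n|\le2(s_n+w_n)$. By~\eqref{step} there is thus an absolute constant $C_0$ such that
\begin{equation}\label{sw}
|s_{n+1}-s_n\cos\theta|\le C_0\eps(s_n+w_n),\qquad w_{n+1}\le w_n\cos\varphi+C_0\eps(s_n+w_n).
\end{equation}
Let $\kappa:=32C_0\eps/\varphi^2$, which is at most $1$ by~\eqref{small}. We call the index $n$ \emph{slow} if $w_n\le\kappa s_n$. Slowness persists, and until it sets in the steps shrink.

\begin{lemma}\label{lem:cone}
Let $\theta$ be isolated and $z_n$ admissible. If $n$ is slow, so is $n+1$. If $n$ is not slow, then
$$s_{n+1}+w_{n+1}\le(s_n+w_n)\cos\theta\quad\text{and}\quad w_{n+1}\le(1-\varphi^2/16)w_n.$$
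\end{lemma}

\begin{proof}
We have $\cos\theta-\cos\varphi\ge\cos(\varphi/2)-\cos\varphi\ge\varphi^2/8$. If $n$ is slow, then~\eqref{sw} gives
$$\kappa s_{n+1}-w_{n+1}\ge(\kappa\varphi^2/8-4C_0\eps)s_n=0.$$
Otherwise $C_0\eps(s_n+w_n)\le2C_0\eps w_n/\kappa=\varphi^2w_n/16$, and both inequalities follow from~\eqref{sw}.
\end{proof}

We come to the central estimate. Over $O(1/\theta)$ iterations, \eqref{step} determines $s_n$ only up to a relative error $O(\gamma)$. On an interval placed symmetrically about a passage through $A$, the error drops to $O(\gamma\theta)$.

\begin{proposition}\label{prop:turn}
Let $\theta$ be isolated, let $m$ be slow, and let $z_n$ be admissible for $m\le n\le m+20/\theta$. Then there is an integer $N\in[1/\theta,10/\theta]$ such that
$$s_{m+2N}\le(1-c\theta)s_m\quad\text{and}\quad|P_M(z_{m+2N}-z_m)|\le Cs_m.$$
\end{proposition}

\begin{proof}
Write $s:=s_m$. If $s=0$ then $v_m=0$ and there is nothing to prove. All iterates below have indices in $[m,m+20/\theta]$, and inverses of $T_0$ and $G$ are taken on $S$. By~\eqref{step} and Lemma~\ref{lem:cone}, we have $|v_n|\le2|v_m|\le8s$ and $w_n\le8\kappa s$. Since $\cos^j\theta\ge e^{-2}$ for $0\le j\le20/\theta$, summing~\eqref{step} gives, for any two indices $n,p$,
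\begin{equation}\label{rough}
\sigma_n=T_0^{\,n-p}\sigma_p+O(\eps s/\theta).
\end{equation}
In particular $s_n\ge cs$. Put $K:=1+\eps/\varphi^3$. By~\eqref{small},
\begin{equation}\label{K}
\eps K\le2\gamma\theta.
\end{equation}

\emph{Step 1: a passage through $A$.} Let $d_n:=z_n-Rz_n$, so that $|d_n|\le Cs/\theta$. Let $u$ be a unit vector in $S\cap U^\perp$. By~\eqref{lin} we have $(I+L')G=G(I-L)$, so the $S$-component of~\eqref{diag} reads
$$P_Sd_n=(I-L)G^{-1}\sigma_n+O(\eps s/\theta^2).$$
Together with~\eqref{rough}, this gives
$$\langle d_{m+j},u\rangle=2\langle T_0^jG^{-1}\sigma_m,u\rangle+O(\gamma s/\theta).$$
As $j$ runs through the integers in $[1/\theta,10/\theta]$, the vector $T_0^jG^{-1}\sigma_m$ has length at least $cs/\theta$ and makes more than a full turn, in steps of angle $\theta<1/10$. Hence $\langle d_{m+j},u\rangle$ changes sign. Since $|d_{n+1}-d_n|\le3|v_n|$, there is an integer $N$ in that range such that $|\langle d_p,u\rangle|\le Cs$ for $p:=m+N$.

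The $W$-component of~\eqref{diag} gives $|P_Wd_p|\sin\varphi\le16\kappa s+C\eps(|d_p|+s)$. Moreover $U^\perp\subset\R u\oplus W$ and $|P_Ud_p|\le\eps|d_p|$. Adding these three bounds and absorbing the small multiples of $|d_p|$, we obtain
\begin{equation}\label{cross}
|d_p|\le CKs.
\end{equation}

\emph{Step 2: the orbit stays near its mirror image.} For $0\le j\le N$ let
$$e_j:=z_{p+j}-Rz_{p-j},$$
so that $e_0=d_p$. Lemma~\ref{lem:mirror}(i) says that
\begin{equation}\label{sum}
v_{p+j}+L'v_{p-j}=Ge_j+O(\eps|e_j|+\eps s).
\end{equation}
For $j<N$ we also have $e_{j+1}=e_j+v_{p+j}+Lv_{p-j-1}+O(\eps s)$ and $v_{p-j}=T_0v_{p-j-1}+O(\eps s)$. Substituting~\eqref{sum} and using $L-L'T_0=-GL$, we find
\begin{equation}\label{rec}
e_{j+1}=T_0e_j-GLv_{p-j-1}+O(\eps|e_j|+\eps s).
\end{equation}
We solve this recurrence, treating the three components of $v_{p-j-1}$ separately. The $M$-components are annihilated by $G$. The $S$-components contribute at most $8Ns\sin\theta\le Cs$ in total. The $W$-components contribute at most $C\kappa s/\varphi\le CKs$, because $\cos t\le e^{-t^2/2}$ gives
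$$\sum_{i\ge0}\big\|T_0^iG|_W\big\|\le\sum_{i\ge0}\ \sup_{\varphi\le t\le\pi/2}\cos^it\,\sin t\le C\sum_{i\ge0}\frac{e^{-i\varphi^2/4}}{\sqrt{i+1}}\le\frac C\varphi.$$
The errors contribute at most $C\gamma(\max_j|e_j|+s)$. With~\eqref{cross} we conclude that $|e_j|\le CKs$ for $0\le j\le N$. The errors in~\eqref{sum} and~\eqref{rec} are therefore $O(\eps Ks)$.

\emph{Step 3: comparison with the linear problem.} For $|j|\le N$ put
$$\tilde\sigma_j:=T_0^j\sigma_p,\qquad\tilde z_j:=G^{-1}\tilde\sigma_j,\qquad\tilde e_j:=\tilde z_j-L\tilde z_{-j}.$$
The sequence $\tilde z_j$ is an orbit of $T_0$ with steps $\tilde\sigma_j$. By~\eqref{lin}, the relations~\eqref{sum} and~\eqref{rec} hold for it without errors:
$$\tilde\sigma_j+L'\tilde\sigma_{-j}=G\tilde e_j,\qquad\tilde e_{j+1}=T_0\tilde e_j-GL\tilde\sigma_{-j-1}.$$
Let $g_j:=P_Se_j-\tilde e_j$. From~\eqref{sum} with $j=0$ we get $Gg_0=O(\eps Ks)$. From~\eqref{rec}, \eqref{rough} and $\|G|_S\|\le\theta$ we get $g_{j+1}=T_0g_j+O(\eps Ks)$. Hence $g_N=O(\eps Ks/\theta)$.

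Now set $\sigma^\pm:=\sigma_{p+N}\pm L'\sigma_{p-N}$ and $\tilde\sigma^\pm:=\tilde\sigma_N\pm L'\tilde\sigma_{-N}$. By~\eqref{sum} and~\eqref{rough},
$$|\sigma^+-\tilde\sigma^+|\le C\eps Ks,\quad|\sigma^+|\le C\theta Ks,\quad|\sigma^--\tilde\sigma^-|\le C\eps s/\theta,\quad|\tilde\sigma^-|\le Cs.$$
Therefore
\begin{align*}
s_{p+N}^2-s_{p-N}^2=\langle\sigma^+,\sigma^-\rangle
&=\langle\tilde\sigma^+,\tilde\sigma^-\rangle+\langle\sigma^+-\tilde\sigma^+,\tilde\sigma^-\rangle+\langle\sigma^+,\sigma^--\tilde\sigma^-\rangle\\
&=(\cos^{2N}\theta-\cos^{-2N}\theta)s_p^2+O(\eps Ks^2).
\end{align*}
The first term is at most $-2N\theta^2s_p^2\le-c\theta s^2$, and the second is $O(\gamma\theta s^2)$ by~\eqref{K}. Since $p-N=m$, this proves the first assertion.

For the second, note that $z_{m+2N}-z_m=e_N-d_m$. By~\eqref{rec} and~\eqref{K} we have $P_Me_N=P_Md_p+O(\gamma s)$. Finally $|P_Md_n|\le\eps|d_n|\le C\gamma s$ for $n=m$ and $n=p$.
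\end{proof}

The first step may have length comparable to $\delta$. The last preliminary result shows that the steps come down to $O(\theta\delta)$ before the orbit has had time to escape.

\begin{lemma}\label{lem:start}
There is some $m\le2\lceil1/\eps\rceil$ such that $|v_m|\le C\theta\delta$ and $|z_n|\le C\delta$ for all $n\le m$.
\end{lemma}

\begin{proof}
Let $n_1:=\lceil1/\eps\rceil$. For admissible $z$ we have $Tz=T_0z+O(\eps|z|+\eps\delta)$. By induction, if $\Lambda$ is large, the points $z_n$ with $n\le2n_1$ are admissible and satisfy $|z_n|+\delta\le2\delta(1+C\eps)^n\le C\delta$. For these $n$, \eqref{lin} gives
$$|z_{n+1}|^2+|v_n|^2=|z_n|^2+O(\eps\delta^2).$$
Summing over $n<n_1$, we find $n_0<n_1$ with $|v_{n_0}|^2\le C\eps\delta^2$. If $\theta$ is not isolated, then $\eps\le C\theta^2$ and we take $m:=n_0$.

If $\theta$ is isolated, take $m:=n_0+n_1$. From $v_m=Gz_m+O(\eps\delta)$ we get $s_m\le C\theta\delta$, which suffices if $m$ is slow. If it is not, then no earlier index is slow. By~\eqref{small} we have $w_{n_0}\le C\varphi\delta$ and $\varphi^2/\eps\ge\sqrt{\varphi/\theta}$, so Lemma~\ref{lem:cone} yields
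$$w_m\le C\varphi\delta\exp\Big(-\tfrac1{16}\sqrt{\varphi/\theta}\Big)\le C\theta\delta.$$
In both cases $|v_m|\le2(s_m+w_m)\le C\theta\delta$.
\end{proof}

It remains to put the pieces together.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take $m$ from Lemma~\ref{lem:start}, and let $n^*\in(m,\infty]$ be the first index at which the orbit is not admissible. We claim that for $m\le k\le n<n^*$,
\begin{equation}\label{claim}
|v_n|\le C|v_k|e^{-c\theta^2(n-k)}\quad\text{and}\quad|P_M(z_n-z_k)|\le C|v_k|/\theta.
\end{equation}
If $\theta$ is not isolated, the first bound is Lemma~\ref{lem:easy}. By Lemma~\ref{lem:mirror}(ii), the displacement along $M$ is then at most $C\eps|v_k|/\theta^3\le C|v_k|/\theta$.

If $\theta$ is isolated, we cut the interval from $k$ to $n$ into three parts, which may be empty. The first part lasts until a slow index is reached. There $s_j+w_j$ contracts by the factor $\cos\theta$ at each step, and $|v_j|\le4w_j/\kappa$. By Lemmas~\ref{lem:mirror}(ii) and~\ref{lem:cone}, the displacement along $M$ is at most
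$$\frac{C\eps}{\theta\kappa}\sum_jw_j\le\frac{C\eps w_k}{\theta\kappa\varphi^2}\le\frac{C|v_k|}\theta.$$
In the second part we apply Proposition~\ref{prop:turn} repeatedly, as long as at least $20/\theta$ steps remain. Each application uses at most $20/\theta$ steps and multiplies $s_j$ by at most $1-c\theta$. The displacements along $M$ are thus bounded by a geometric series with sum at most $C|v_k|/\theta$. The third part has fewer than $20/\theta$ steps, during which $|v_j|$ at most doubles, by~\eqref{step}. This proves~\eqref{claim}.

Lemma~\ref{lem:mirror}(iii) now gives
\begin{equation}\label{cauchy}
|z_n-z_k|\le C|v_k|/\theta\qquad(m\le k\le n<n^*).
\end{equation}
Taking $k=m$, we get $|z_n|\le C\delta$ and $|z_{n+1}|\le C\delta$ for all $n<n^*$. Since $C$ does not depend on $\Lambda$, we can fix $\Lambda>2C$, and then $n^*=\infty$. All projections involved are therefore unique. By~\eqref{claim} and~\eqref{cauchy}, the sequence converges to an admissible point $\bar z$ with $v(\bar z)=0$. Lemma~\ref{lem:mirror}(ii) gives $R\bar z=\bar z$, and then $R'\bar z=\bar z$. Thus $\bar z\in A\cap B$.

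Finally, $|z_n-\bar z|\le C\delta e^{-c\theta^2(n-m)}$ for $n\ge m$, and $|z_n-\bar z|\le C\delta$ for $n\le m$. Since $\rho\ge2\theta^2/\pi$, we have $\theta^2m\le C/\gamma$. As $\gamma$ and $\Lambda$ are absolute and $\delta=\gamma\rho/(48\Lambda)$, the theorem follows.
\end{proof}

\begin{remark}
Let $f\colon\R^m\to\R$ have a $1$-Lipschitz gradient, let $A$ be its graph, and let $B:=\R^m\times\{0\}$. Suppose that $0<|\nabla f(x_0)|\le1$, and take $a=z_0=(x_0,f(x_0))$ and $b=(x_0,0)$. Theorem~\ref{th:main} shows that the iteration finds a zero of $f$ whenever $|f(x_0)|\le c|\nabla f(x_0)|^2$. Up to the constant, this is Kantorovich's condition for Newton's method~\cite{O68}.
\end{remark}

\section{Optimality}\label{sec:sharp}

For hypersurfaces the order $\theta_1$ cannot be improved. To see this, we widen the singular line of~\cite{BS11} into a strip.

\begin{proposition}
For each $\theta\in(0,\pi/2)$ there are a plane curve $A$ and a line $B$, which are $1$-smooth and meet at the angle $\theta$ at a point $a$, such that~\eqref{DR} fails to converge on a nonempty open set of starting points within $2\theta$ of $a$.
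\end{proposition}

\begin{proof}
Let $A$ be the set of points at distance $1$ from the segment $J:=[-1,0]\times\{0\}$. Let $B:=\R\times\{\cos\theta\}$ and $a:=(\sin\theta,\cos\theta)$. The outer normal $u_p=p-P_Jp$ is a $1$-Lipschitz function of $p\in A$. By convexity,
$$0\le\langle u_p,p-q\rangle\le\langle u_p-u_q,p-q\rangle\le|p-q|^2\qquad(p,q\in A),$$
so $A$ is $1$-smooth. If $-1<x<0$, any point of $A$ nearest to $(x,y)$ is one of $(x,\pm1)$, and the next iterate is $(x,y+\cos\theta\mp1)$. The orbit stays in this open strip, with steps of length at least $1-\cos\theta$. The strip lies at distance $\sin\theta$ from $a$.
\end{proof}

From now on $A$ is, at least locally, the graph of a $C^1$ map $f\colon\R^m\to\R^m$, and $B=\R^m\times\{0\}$. If $(x_{n+1},f(x_{n+1}))$ is the nearest point to $z_n=(x_n,y_n)$, then the first-order condition for it turns~\eqref{DR} into
\begin{equation}\label{graph}
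x_{n+1}=x_n+Df(x_{n+1})^Ty_{n+1},\qquad y_{n+1}=y_n-f(x_{n+1}),
\end{equation}
compare~\cite[Lemma~3.5]{DT19}. For $m=2$ this system can have exact rotating solutions. We identify $\R^2$ with $\C$.

\begin{lemma}\label{lem:rot}
Let $j\in\{1,2\}$, $\beta>0$, and $f(w):=(t+i\beta|w|^j)w$. For each small $t>0$ there is some $\alpha\in(0,\pi/2)$ such that~\eqref{graph} has a solution $z_n=e^{2i\alpha n}z_0$ with
$$|x_0|=|y_0|=r,\qquad0<\beta r^j<3t^2.$$
Alternatively, any small $\alpha>0$ can be prescribed, and then such a solution exists for some $t\in(0,2\alpha)$. The meaning of ``small'' does not depend on $\beta$.
\end{lemma}

\begin{proof}
We look for $\psi=\beta r^j$ satisfying
\begin{equation}\label{rot}
t^2+\psi^2=4\sin^2\alpha,\qquad j\psi(t\cot\alpha-\psi)=8\sin^2\alpha.
\end{equation}
Fix one of $t,\alpha$, and let the first equation determine the other as a function of $\psi$. At $\psi=0$ the left side of the second equation vanishes. At $\psi=2t^2$ if $t$ is fixed, or at $\psi=8\alpha^2$ if $\alpha$ is fixed, we have $t\sim2\alpha$, and the ratio of the left side to the right side tends to $2j$. So there is a solution with $0<\psi<3t^2$.

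Put $g:=t+i\psi$, $x_0:=r$ and $y_0:=-gr(1-i\cot\alpha)/2$. Then $|y_0|=r$. Since $f$ commutes with rotations, it suffices to verify that
$$(1-e^{-2i\alpha})y_0=-gr,\qquad(1-e^{-2i\alpha})r=Df(r)^Ty_0.$$
The first equality holds because $1-e^{-2i\alpha}=2\sin^2\alpha\,(1+i\cot\alpha)$. For the second, $Df(r)\xi=g\xi+ij\psi\re\xi$, and so by~\eqref{rot}
$$Df(r)^Ty_0=\bar gy_0+j\psi\im y_0=-2r\sin^2\alpha\,(1-i\cot\alpha)+4r\sin^2\alpha,$$
as required.
\end{proof}

It follows that with two equal angles the order $\theta_1^2$ cannot be improved either.

\begin{proposition}
There are arbitrarily small $\theta>0$ for which one can find a surface $A$ and a plane $B$ in $\R^4$, both $1$-smooth, meeting only at $0$ and transversally with $\theta_1=\theta_2=\theta$, such that~\eqref{DR} has a non-constant attracting cycle within $C\theta^2$ of $0$. The constant $C$ is absolute.
\end{proposition}

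\begin{proof}
Apply Lemma~\ref{lem:rot} with $j=1$ and $\alpha=\pi/q$, for a large integer $q$. The solution has period $q$, and $Df$ is $C\beta$-Lipschitz. Fix a smooth function $\chi$ supported in the unit disc and equal to $1$ near $0$, and let $A$ be the graph of
$$\tilde f(w):=f(w)-\sum_{n=1}^q\chi\Big(\frac{w-x_n}\eta\Big)\big(f(w)-f(x_n)-Df(x_n)(w-x_n)\big).$$
For small $\eta$ the supports are disjoint and avoid $0$, and $\tilde f$ vanishes only at $0$. Its derivative is $C\beta$-Lipschitz with $C$ absolute, so a suitable absolute choice of $\beta$ makes $A$ $1$-smooth. Both angles at $0$ equal $\theta:=\arctan t$, and $|z_n|=\sqrt2\,r\le C\theta^2$.

The values and derivatives at the points $x_n$ are unchanged, so~\eqref{graph} still holds. By Lemma~\ref{lem:refl}, the sequence $(z_n)$ is a cycle of $T$. Near $z_{n-1}$, the map $T$ coincides with the affine Douglas-Rachford operator for $B$ and the tangent plane of $A$ over $x_n$. These planes are complementary, since $\det Df(x_n)=t^2+2\psi^2>0$. The operator is therefore a strict contraction, and the cycle attracts a neighbourhood.
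\end{proof}

\section{Resonances}

We next examine what makes several small angles harmful. Let $F\colon\R^m\to\R^m$ be of class $C^2$, with $F(0)=0$ and $DF(0)$ invertible. Let $A$ be the graph of $hF$ for a small $h>0$, and let $B:=\R^m\times\{0\}$. Then~\eqref{graph} is the implicit Euler scheme
\begin{equation}\label{euler}
z_{n+1}=z_n+hY(z_{n+1}),\qquad Y(x,y):=\big(DF(x)^Ty,\,-F(x)\big).
\end{equation}
A nearest point satisfies $|x_{n+1}-x_n|\le|y_n-hF(x_n)|$, and $Y$ is Lipschitz on bounded sets. Hence, on any bounded set and for small $h$, the map $T$ is single-valued and continuous, it is given by the only solution of~\eqref{euler} in a fixed large ball, and $|z_{n+1}-z_n|\le2h|Y(z_n)|$. Constants may now depend on $F$.

Let $\omega=(\omega_1,\dots,\omega_m)$ be the singular values of $DF(0)$. A \emph{resonance} is a nonzero $\nu\in\Z^m$ with $\nu\cdot\omega=0$, and its \emph{order} is $|\nu|:=\sum_j|\nu_j|$.

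\begin{theorem}\label{th:res}
Let $k\ge3$, and suppose that $\omega\in(0,\infty)^m$ has no resonance $\nu$ with $3\le|\nu|<k$.
\begin{enum}
\item For every $F$ as above of class $C^{k-1}$ with singular values $\omega$, there is some $c>0$ such that, for all small $h$, the iteration converges to $0$ whenever $|z_0|\le c\,h^{1/(k-2)}$.
\item If $\omega$ has a resonance of order $k$, then there are a polynomial $F$ as above with singular values $\omega$ and some $C>0$ such that, for all small $h$, some orbit stays within $Ch^{1/(k-2)}$ of $0$ and does not converge.
\end{enum}
\end{theorem}

The angles here have order $h$ and the curvature is $O(h)$, so lengths must be multiplied by $h$ for comparison with Section~\ref{sec:conv}. In those units, resonances of order $3,4,5,\dots$ give the radii $\theta^2,\theta^{3/2},\theta^{4/3},\dots$.

Orthogonal changes of $x$ and of $y$ reduce $DF(0)$ to $\Omega:=\diag(\omega_j)$, and also allow us to change the signs of the $\omega_j$. In the coordinates $\zeta:=x-iy\in\C^m$, the linear part of $Y$ is $\zeta\mapsto i\Omega\zeta$. The non-convergent orbits will come from the following lemma, in which gradients refer to the real inner product on $\C^m$.

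\begin{lemma}\label{lem:trap}
Let $\omega_1,\dots,\omega_m$ be nonzero real numbers. Let $\nu$ be a vector of nonnegative integers with $|\nu|=k\ge3$ and $\nu\cdot\omega=0$, and let $\Psi$ be a nonzero real multiple of $\im\zeta^\nu$. Let $Q\colon\C^m\to\C^m$ be a polynomial in $\zeta,\bar\zeta$ such that the mean value of $t\mapsto e^{-it\Omega}Q(e^{it\Omega}\zeta)$ is $\nabla\Psi(\zeta)$. Suppose that, on each bounded set and for small $h$, the maps $\zeta\mapsto\zeta^+$ are continuous, uniformly bounded, and satisfy
\begin{equation}\label{scaled}
\zeta^+=\zeta+ih\Omega\zeta^++h^2Q(\zeta^+)+O(h^3).
\end{equation}
Then for all small $h$ there is a non-convergent orbit in a ball independent of $h$.
\end{lemma}

\begin{proof}
Put $q(\zeta):=\frac14|\Omega\zeta|^2$ and $\Phi:=\Psi-q$. Then
$$\langle\zeta,\nabla\Phi\rangle=k\Psi-2q=k\Phi+(k-2)q.$$
Choose a ray from $0$ along which $\Psi$ is positive. The function $\Phi$ is bounded below on it, and by Sard's theorem $\Phi$ has a regular value $\ell$ below this bound. Choose $0<r_1<r_2$ such that $\langle\zeta,\nabla\Phi\rangle$ is negative when $0<|\zeta|\le r_1$, and positive when $|\zeta|\ge r_2$ and $\Phi(\zeta)\ge\ell$. Choose $\tau>0$ such that the flow of $\nabla\Phi$, started in $|\zeta|\le2r_2$, exists up to time $\tau$ and changes norms by a factor of at most $2$.

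For an orbit $(\zeta_n)$ let $\xi_n:=e^{-inh\Omega}\zeta_n$. By~\eqref{scaled},
$$\zeta^+=e^{ih\Omega}\big(\zeta+h^2Q(\zeta)-\tfrac12h^2\Omega^2\zeta\big)+O(h^3).$$
Hence, while the orbit remains bounded,
$$\xi_{n+1}=\xi_n+h^2\nabla\Phi(\xi_n)+h^2\sum_\lambda e^{inh\lambda}Q_\lambda(\xi_n)+O(h^3),$$
where the sum runs over finitely many frequencies $\lambda\ne0$ and the $Q_\lambda$ are polynomials. The corrected points
$$\xi_n':=\xi_n-h^2\sum_\lambda\frac{e^{inh\lambda}}{e^{ih\lambda}-1}Q_\lambda(\xi_n)=\xi_n+O(h)$$
satisfy $\xi'_{n+1}=\xi'_n+h^2\nabla\Phi(\xi'_n)+O(h^3)$. By Gronwall's inequality, if $|\zeta_0|\le2r_2$ and $n\le N:=\lfloor\tau/h^2\rfloor$, then $\xi_n$ is within $O(h)$ of the flow at time $nh^2$.

Let $\widehat T$ be the $N$-th iterate of the map. Both $|\zeta|$ and $\Phi$ are invariant under $e^{it\Omega}$. The following strict inequalities hold for the time-$\tau$ flow on compact sets, and so they hold for $\widehat T$ when $h$ is small:
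\begin{enum}
\item if $|\zeta|\le r_1$, then $|\widehat T\zeta|<r_1$;
\item if $|\zeta|\le r_2$ and $\Phi(\zeta)\ge\ell$, then $\Phi(\widehat T\zeta)>\ell$;
\item if $|\zeta|=r_2$ and $\Phi(\zeta)\ge\ell$, then $|\widehat T\zeta|>r_2$.
\end{enum}
Consider the segment of the ray on which $|\zeta|\le r_2$. Let $J_{\rm out}$ consist of its points whose $\widehat T$-orbit leaves the closed ball of radius $r_2$. Let $J_{\rm in}$ consist of those whose orbit enters the open ball of radius $r_1$ without having left the larger ball. These sets are disjoint by (i), and each contains an endpoint of the segment. The set $J_{\rm out}$ is relatively open by continuity. So is $J_{\rm in}$, because by (ii) and (iii) its orbits never touch the sphere of radius $r_2$.

By connectedness, some point belongs to neither set. Its full orbit lies in $r_1/3\le|\zeta|\le3r_2$. There $|\zeta^+-\zeta|\ge ch$ by~\eqref{scaled}, so the orbit does not converge.
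\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:res}]
\emph{To prove (i)}, expand $Y=Y_1+\dots+Y_{k-2}+O(|z|^{k-1})$ into homogeneous fields. Viewed as derivations, all $Y_j$ send polynomials even in $y$ to polynomials odd in $y$. Let $H_2:=|z|^2/2$, so that $Y_1H_2=0$. For $3\le d<k$ we construct real homogeneous polynomials $H_d$ of degree $d$, even in $y$, with
\begin{equation}\label{hom}
Y_1H_d=-\sum_{j=2}^{d-1}Y_jH_{d+1-j}.
\end{equation}
By induction the right side is odd in $y$. Since $y\mapsto-y$ exchanges $\zeta$ and $\bar\zeta$, it is a linear combination of polynomials $\zeta^\mu\bar\zeta^{\mu'}-\zeta^{\mu'}\bar\zeta^\mu$ of degree $d$ with $\mu\ne\mu'$. Now
$$Y_1\big(\zeta^\mu\bar\zeta^{\mu'}+\zeta^{\mu'}\bar\zeta^\mu\big)=i\,(\mu-\mu')\cdot\omega\,\big(\zeta^\mu\bar\zeta^{\mu'}-\zeta^{\mu'}\bar\zeta^\mu\big).$$
The number $|\mu-\mu'|$ is at most $d$ and has the parity of $d$. If $\mu-\mu'$ were a resonance, its order would have to be $2$. Then $d\ge4$, and $2(\mu-\mu')$ would be a resonance of order $4<k$, contrary to the hypothesis. So~\eqref{hom} has an even solution, and we take its real part.

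The function $H:=H_2+\dots+H_{k-1}$ satisfies $YH=O(|z|^k)$. On a small fixed ball we have $D^2H\ge\frac12I$, $\frac14|z|^2\le H\le|z|^2$ and $c|z|\le|Y(z)|\le C|z|$. There, convexity and~\eqref{euler} give
\begin{align}
H(z_n)&\ge H(z_{n+1})-h(YH)(z_{n+1})+\tfrac14h^2|Y(z_{n+1})|^2\label{convex}\\
&\ge H(z_{n+1})+h|z_{n+1}|^2\big(ch-C|z_{n+1}|^{k-2}\big).\nonumber
\end{align}
Let $r$ be a small multiple of $h^{1/(k-2)}$. If $H(z_n)\le r^2$ in that ball, then $|z_{n+1}|\le3r$, and so $(1+ch^2)H(z_{n+1})\le H(z_n)$. Hence $z_n\to0$ whenever $|z_0|\le r$.

\emph{To prove (ii)}, suppose first that $k=3$ or that the singular values are distinct. Take a resonance $\nu$ of order $k$, and change the signs of some $\omega_j$ so that $\nu\ge0$. Let
$$p(x):=x^\nu,\qquad F(x):=\Omega x+\nabla p(x).$$
In the variable $\zeta:=h^{-1/(k-2)}(x-iy)$, the iteration has the form~\eqref{scaled}, with
\begin{equation}\label{Q}
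Q(x-iy):=D^2p(x)y+i\nabla p(x).
\end{equation}
The $j$-th component of $Q$ consists of monomials $\zeta^\mu\bar\zeta^{\mu'}$ in which $\mu+\mu'$ equals $\nu$ with its $j$-th entry lowered by one. In $e^{-it\Omega}Q(e^{it\Omega}\zeta)$, such a monomial has the frequency
$$(\mu-\mu')\cdot\omega-\omega_j=2\mu\cdot\omega.$$
If this vanishes with $\mu\ne0$, then $|\mu|=2$, because $|\mu|<k$. In that event two singular values coincide, and $k\ne3$ because $\nu-\mu$ is a resonance of order $k-2$. This has been excluded.

The mean value is therefore the part of $Q$ involving only $\bar\zeta$. It is obtained by substituting $x=\bar\zeta/2$ and $y=-i\bar\zeta/2$. By Euler's identity, its $j$-th component is $(2-k)2^{1-k}\,i\,\partial_jp(\bar\zeta)$. Thus the mean value equals $(2-k)2^{1-k}\nabla\im\zeta^\nu$, and Lemma~\ref{lem:trap} applies.

In the remaining case $k\ne3$ and, say, $\omega_1=\omega_2$, which forces $k=4$. With $w:=x_1+ix_2$, let
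$$F(x):=\big((\omega_1+i|w|^2)w,\ \omega_3x_3,\dots,\omega_mx_m\big).$$
Lemma~\ref{lem:rot}, with $j=2$, $t=h\omega_1$ and $\beta=h$, gives a rotating orbit with $r^2<3\omega_1^2h$.
\end{proof}

Magnitude constraints, such as those of phase retrieval, are products of circles. The loss of a power of the angle occurs as soon as there are two of them, in contrast with Theorem~\ref{th:benoist}.

\begin{corollary}\label{cor:torus}
Let $A\subset\R^4$ be the product of two unit circles, and let $a\in A$. There is a constant $C$ such that, for every small $\theta>0$, some plane $B$ meets $A$ transversally at $a$ with $\theta_1=\theta$, and some sequence~\eqref{DR} stays within $C\theta^2$ of $a$ without converging.
\end{corollary}

\begin{proof}
In suitable orthonormal coordinates $(\xi,\eta)\in\R^2\times\R^2$ centred at $a$, the set $A$ is locally given by $\eta=\nabla p(\xi)+O(|\xi|^4)$, with $p=(\xi_1^3+\xi_2^3)/6$. Rotating both $\xi$ and $\eta$ through $\pi/4$, we may take instead
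$$p(\xi)=\frac{3\xi_1^2\xi_2+\xi_2^3}{6\sqrt2}.$$
Let $h:=\tan\theta$, $\Omega:=\diag(1,-2)$ and $B:=\{\eta=-h\Omega\xi\}$. The angles are $\theta$ and $\arctan2h$.

Rotate each $(\xi_j,\eta_j)$-plane through an angle $O(h)$ so that $B$ becomes $\{y=0\}$. Near $a$, the set $A$ becomes the graph of a map $f_h$, smooth in $(h,x)$, with $f_h(0)=0$ and $Df_h(0)=h\Omega$. Hence $f_h(x)-h\Omega x-\nabla p(x)$ is $O(h|x|^2+|x|^3)$, and its derivative is $O(h|x|+|x|^2)$.

In the variable $\zeta:=h^{-2}(x-iy)$, the iteration~\eqref{graph} thus has the form~\eqref{scaled}, with $Q$ given by~\eqref{Q}. The term $x_2^3$ of $p$ produces only the frequencies $\pm2$ and $6$. The term $x_1^2x_2$ is the case $\nu=(2,1)$ of the preceding computation. Lemma~\ref{lem:trap} completes the proof.
\end{proof}

\section{Global convergence in the plane}\label{sec:plane}

For $m=1$ there are no resonances. In this case the phenomenon found in~\cite{AB13}, a net gain over each turn, persists far from the solution for every sufficiently flat monotone graph.

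\begin{theorem}\label{th:strip}
Let $f\in C^2(\R)$ with $f(0)=0$, and let $J\ni0$ be an open interval on which $f'\ne0$. Suppose that $\int_0^xf/f'\to\infty$ at both ends of $J$. Then for every compact set $K\subset J\times\R$ there is some $h_0>0$ such that, for $0<h<h_0$, the iteration for the graph of $hf$ and the line $\R\times\{0\}$ converges to $0$ from every point of $K$.
\end{theorem}

\begin{proof}
The iteration is~\eqref{euler} with $Y=(yf',-f)$. The $C^2$ function
$$H(x,y):=\int_0^x\frac f{f'}+\frac{y^2}2$$
satisfies $YH=0$ and $D^2H(0)=I$. Its sublevel sets are compact in $J\times\R$, and its positive level sets are periodic orbits of $Y$. By~\eqref{convex}, there is some $E_0>0$ such that, for all small $h$, the iteration converges to $0$ from $\{H\le E_0\}$.

Taylor's formula at $z_{n+1}$ gives, uniformly on compact subsets of $J\times\R$,
\begin{equation}\label{drop}
H(z_{n+1})=H(z_n)-\tfrac12h^2\Delta(z_{n+1})+o(h^2),
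\end{equation}
where
$$\Delta:=D^2H(Y,Y)=f^2+y^2f'^2-y^2ff''.$$
The function $\Delta$ can be negative, but its integral over every periodic orbit is positive. Indeed, let $\ell:=\log|f/(yf')|$. Off the coordinate axes, differentiation along $Y$ gives $yf\,\dot\ell=\Delta$ and $\frac d{dt}(yf)=y^2f'^2-f^2$. The product $yf\ell$ tends to $0$ at the four points where the orbit crosses the axes. Integrating by parts on the four arcs, we obtain
$$\oint\Delta\,dt=\oint\big(f^2-y^2f'^2\big)\log\left|\frac f{yf'}\right|dt>0,$$
since the two factors always have the same sign and do not vanish identically.

Fix $E_1>E_0$ with $K\subset\{H\le E_1\}$. For energies in $[E_0,E_1]$, the periods are bounded and these integrals are bounded away from $0$. Suppose that $H(z_n)\in[E_0,E_1]$, let $\tau$ be the period of the orbit of $Y$ through $z_n$, and let $N:=\lfloor\tau/h\rfloor$. By Gronwall's inequality, the next $N$ iterates follow that orbit within $O(h)$. Summing~\eqref{drop}, we get
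$$H(z_{n+N})-H(z_n)=-\frac h2\oint\Delta\,dt+o(h)\le-ch,$$
uniformly for small $h$. After finitely many turns, $H\le E_0$.
\end{proof}

\begin{remark}
The integral diverges at any finite end of $J$ at which $f'$ vanishes, and at an infinite end if $f$ is a polynomial. Theorem~\ref{th:strip} therefore applies to every simple real root of every real polynomial, with $J$ the component of $\{f'\ne0\}$ containing it. The result of~\cite{DT19} needs no flattening, but it requires $H$ to be convex, that is, $ff''\le f'^2$. This already fails for $f(x)=x+x^5$ at $x=1$.
\end{remark}

\end{document}
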